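# The Limit Shape of Gaussian Process Posteriors under Hard Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning a Gaussian process prior on monotonicity, convexity or a similar property is the basic Bayesian way to use shape information. We determine the first-order behaviour of the resulting posterior, including when the regression function lies on the boundary of the constraint set. The result covers Matérn priors of smoothness $\nu$ in any dimension $d$, homogeneous semidefinite constraints on derivatives of any order $1\le k<\nu$, and every feasible truth smoother than the prior. The posterior error, divided by $n^{-(\nu-k)/(2(\nu-k)+d)}$, converges to a deterministic function. This function solves a convex variational problem in which the constraint has become an inverse-power barrier. We obtain the exact worst-case contraction rate and its sharp constant. When the truth has a flat region, the rate is attained and credible balls have asymptotic coverage zero. For monotone regression with a flat truth, the limit is a Beta quantile function. For the Matérn-3/2 prior on an interval it is that of the semicircle law.

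**Keywords:** Gaussian process regression, shape constraints, posterior contraction, entropic repulsion, credible sets

## 1 Introduction

Gaussian process (GP) regression is valued because it returns a prediction together with a measure of uncertainty. In many applications more is known about the unknown function than a covariance can express. Dose-response curves increase, cost functions are convex, and simulators often respond monotonically to some inputs (see the survey of Swiler et al., 2020).

Many such properties are matrix inequalities on derivatives,
$$Df(x)\succeq 0\quad\text{for all }x\in\Omega, \tag{1}$$
where $D$ is a linear differential operator. The direct Bayesian treatment is to condition the prior on (1). A large computational literature approximates this conditioned process, either by imposing (1) at virtual points (Riihimäki and Vehtari, 2010; Agrell, 2019) or by finite expansions (Maatouk and Bay, 2017; López-Lopera et al., 2018). Jensen (2026) proves, for fixed data, that one such expansion converges to it.

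Much less is known as the sample grows. For unconstrained GPs, contraction rates are well understood (van der Vaart and van Zanten, 2011; Castillo, 2008). Under constraints, there are results on the posterior mode (Bay et al., 2016) and on covariance estimation (Bachoc et al., 2019). Rates are also known when conditioning is replaced by a projection of posterior draws (Lin and Dunson, 2014; Chakraborty and Ghosal, 2021). The closest work is that of Zhou et al. (2024). They prove that high-dimensional truncated normal priors move marginal mass away from the boundary, and they observe a bias on flat parts of the truth. This leaves open how large the bias is, what shape it has, and whether the posterior uncertainty accounts for it.

We answer these questions for the conditioned process itself. Our **contributions** are as follows.

1. We construct a convex barrier $\Psi$ on positive definite matrices. It gives the exact exponential cost, per unit volume, of satisfying (1) with a prescribed average margin.
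2. We prove that the rescaled posterior error converges to the solution of a deterministic problem built from $\Psi$. No assumption is made on the set where the constraint is active.
3. We deduce the exact rate and constant, identify the worst truth, and show that credible balls fail on truths with a flat region.
4. We solve the limit problem in closed form for monotone regression with a flat truth.

| Result | Content |
|---|---|
| Lemma 1, Theorem 2 | construction of the barrier |
| Propositions 3 and 4 | matching bounds on prior mass |
| Lemma 5 | the limit problem and its multiplier |
| Theorem 6 | limit shape of the posterior |
| Corollary 7 | exact rate, worst case, coverage |
| Proposition 8 | closed form for monotone regression |

The mechanism is known in statistical physics as entropic repulsion. Inverse-power wall potentials go back to Helfrich (1978) and Fisher (1984); see Velenik (2004) for rigorous lattice results. Deuschel et al. (2000) prove variational principles for gradient interfaces, and Narayanan and Sheffield (2024) use log-concavity to obtain one for random discrete concave functions. Our barrier is built from persistence exponents, which Feldheim et al. (2021) study for processes on the line. We also use a standard finite-range decomposition (Hainzl and Seiringer, 2002). The format (1) and the use of a positive definite margin, or *buffer*, to absorb a perturbation appear in Aubin-Frankowski and Szabó (2022).

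**Structure of the paper.** Section 2 states the problem. Section 3 constructs the barrier, and Section 4 gives the limit theorem. Section 5 treats monotone regression, and Section 6 concludes. All proofs are in Appendix A.

**Notation.** *Sets:* $\Omega=[0,1]^d$ and $\Omega_r=[r,1-r]^d$.

*Linear algebra:* Matrices are symmetric of size $q\times q$ unless stated otherwise. We write $|A|$ for the operator norm, $\lambda(A)$ for the smallest eigenvalue, and $\langle A,B\rangle=\operatorname{tr}AB$. Monotonicity refers to the order $\succeq$.

*Analysis:* $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Lebesgue norms on $\Omega$, and unmarked spatial integrals are over $\Omega$. The mollifier $\rho_r$ is a smooth even probability density supported in the ball of radius $r$. Constants $c,C>0$ do not depend on $n$ and may change between lines.

## 2 Problem Formulation

**Data.** We observe $y_i=f_0(x_i)+\xi_i$ for $i=1,\dots,n$. The $x_i$ are i.i.d. with law $\mu$, whose density on $\Omega$ is bounded above and away from zero. The $\xi_i$ are i.i.d. standard normal and independent of the design. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$.

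**Constraint.** Let $k\ge1$ and $Df=\sum_{|\alpha|=k}B_\alpha\partial^\alpha f$, with constant symmetric matrices $B_\alpha$. We assume that $Du_0=I$ for some polynomial $u_0$, and set
$$\mathcal C=\{f\in C^k(\Omega):Df\succeq0\text{ on }\Omega\}.$$

**Prior.** Let $\nu>k$ and $s=\nu+d/2$. Let $X$ be a centered stationary Gaussian field with covariance $\int_{\mathbb R^d} e^{i\omega\cdot(x-y)}S(\omega)\,d\omega$, where
$$c(1+|\omega|^2)^{-s}\le S(\omega)\le C(1+|\omega|^2)^{-s},\qquad \lim_{|\omega|\to\infty}|\omega|^{2s}S(\omega)=\kappa^2. \tag{2}$$
Every Matérn field of smoothness $\nu$ satisfies (2). The paths of $X$ lie in $C^k(\Omega)$. Its reproducing kernel Hilbert space $H$ is the Sobolev space $H^s(\Omega)$, with an equivalent norm. We write $\Pi$ for the law of $X$.

**Posterior.** Throughout, $f_0\in\mathcal C$ belongs to the Hölder space $C^\beta(\Omega)$ for some $\beta>\nu$. Our **object of interest** is
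$$\Pi_n(df)\ \propto\ \mathbf 1_{\mathcal C}(f)\exp\Big(-\tfrac12\sum_{i=1}^n(y_i-f(x_i))^2\Big)\,\Pi(df).$$

We use the following scales, suppressing their dependence on $n$:
$$\gamma=\nu-k,\qquad p=\frac d\gamma,\qquad \varepsilon=n^{-\frac{\gamma}{2\gamma+d}},\qquad h=\varepsilon^{1/\gamma},\qquad a=n\varepsilon^2=\varepsilon^{-p}=h^{-d}.$$
The rescaled error of a prior draw is $U=(X-f_0)/\varepsilon$. Unmarked limits are taken as $n\to\infty$.

**Remarks:**

- If only $Du_0\succ0$ is known at some point, taking a Taylor polynomial and conjugating $D$ by a fixed matrix gives $Du_0=I$. This does not change $\mathcal C$.
- Any known noise variance is covered by rescaling the responses.

**Examples:**

- *Monotonicity* in the first $q$ variables: $Df=\operatorname{diag}(\partial_1f,\dots,\partial_qf)$ and $u_0=x_1+\dots+x_q$.
- *Convexity:* $Df=\nabla^2f$ and $u_0=|x|^2/2$.
- *Supermodularity:* $Df=\operatorname{diag}(\partial_i\partial_jf)_{i<j}$ and $u_0=\sum_{i<j}x_ix_j$.

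## 3 Constraints as a Barrier

At length scale $h$, the field $DX$ fluctuates by about $\varepsilon$. These fluctuations must be absorbed by a buffer supplied by the larger scales. This section computes the probability that a given buffer suffices.

### 3.1 Construction of the Barrier

Fix a nonnegative radial function $\varphi\in C_c^\infty(\mathbb R^d)$ supported in the ball of radius $1/2$. Normalize it so that $\int_0^\infty t^{2s}\hat\varphi(t\omega)^2\,dt/t=\kappa^2|\omega|^{-2s}$. Let $Z_\ell$ be the centered stationary Gaussian field with spectral density
$$S_\ell(\omega)=\int_0^\ell t^{2s}\hat\varphi(t\omega)^2\,\frac{dt}t .$$
Its covariance vanishes at distances at least $\ell$, and $Z_\ell$ has the law of $\ell^\nu Z_1(\cdot/\ell)$.

For $R>0$, put $W_R=\varepsilon^{-1}DZ_{Rh}$. This field has the law of $R^\gamma (DZ_1)(\cdot/(Rh))$. For a matrix $A\succ0$ and an integer $L\ge0$, put
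$$\psi_L(A)=-(L+1)^{-d}\log P\big(DZ_1+A\succeq0\text{ on }[0,L]^d\big).$$

**Lemma 1 (Cost of a variable buffer).** *The limit $\psi=\lim_L\psi_L=\sup_L\psi_L$ exists. It is finite, convex and non-increasing on $\{A\succ0\}$. Let $\Psi_R(A)=R^{-d}\psi(R^{-\gamma}A)$. For every closed cube $Q\subseteq\Omega$ and every continuous positive definite field $A$ on $Q$,*
$$\lim a^{-1}\log P(W_R+A\succeq0\text{ on }Q)=-\int_Q\Psi_R(A(x))\,dx. \tag{3}$$

*Proof idea.* Separated blocks are independent. Violations in the corridors between them are covered by a deterministic buffer of small integral. Log-concavity then lets us spread this buffer evenly over $Q$.

**Theorem 2 (Barrier).** *As $R\to\infty$, $\Psi_R$ increases to a convex, non-increasing function $\Psi$. For all $A\succ0$ and $t,R,\delta>0$,*
$$\Psi(tA)=t^{-p}\Psi(A),\qquad c\,\lambda(A)^{-p}\le\Psi(A)\le C\lambda(A)^{-p}, \tag{4}$$
$$\Psi(A+\delta I)\le\Psi_R(A)+C(R\delta)^{-d/(\gamma+1)}. \tag{5}$$

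The barrier depends on the prior only through $\nu$ and $\kappa$.

### 3.2 Prior Mass near the Boundary

Call a pair $(u,t)$ *admissible* if $u\in C^\infty(\Omega)$, $t\ge0$ and $Du+tDf_0\succ0$ on $\Omega$.

**Proposition 3 (Lower bound).** *For every admissible $(u,t)$ and every $\theta>0$,*
$$\liminf a^{-1}\log P(X\in\mathcal C,\ \|U-u\|\le\theta)\ge-\int\Psi(Du+tDf_0).$$

The matching bound is stated in dual form. For $\Lambda\succeq0$, let
$$\Phi(\Lambda)=\inf_{A\succ0}\{\langle\Lambda,A\rangle+\Psi(A)\}.$$

**Proposition 4 (Upper bound).** *For every bounded measurable field $\Lambda\succeq0$ on $\Omega$ and every $m\in\mathbb R$,*
$$\limsup a^{-1}\log P\Big(X\in\mathcal C,\ \int\langle\Lambda,DX\rangle\le m\varepsilon\Big)\le m-\int\Phi(\Lambda).$$

**Remark:** The field $\Lambda$ may be discontinuous and rank deficient. This is what allows arbitrary active sets in the next section.

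## 4 Limit Shape of the Posterior

The limit problem is
$$\mathcal E_*=\inf_{(u,t)\text{ admissible}}\mathcal E(u,t),\qquad \mathcal E(u,t)=\frac12\|u\|^2+\int\Psi(Du+tDf_0). \tag{$\mathscr P$}$$
Since $t$ may be large, the barrier acts only where $Df_0$ is singular. For a matrix-valued measure $\Lambda$, we write $\Lambda[A]=\int\langle A,d\Lambda\rangle$ and let $\Lambda^{\rm ac}$ be the density of its absolutely continuous part.

**Lemma 5 (Solution and multiplier).** *There is a unique $u_*\in L^2(\mu)$ such that*
$$\mathcal E(u,t)\ge\mathcal E_*+\tfrac12\|u-u_*\|^2\quad\text{for all admissible }(u,t). \tag{6}$$
*It satisfies $\|u_*\|^2=2p\,\mathcal E_*/(p+2)$. Moreover, there is a finite positive semidefinite matrix-valued measure $\Lambda$ on $\Omega$ with*
$$\Lambda[Df_0]=0,\qquad \Lambda[Du]=\langle u_*,u\rangle_\mu\ \ \forall u\in C^k(\Omega),\qquad \int\Phi(\Lambda^{\rm ac})\ge\mathcal E_*+\tfrac12\|u_*\|^2. \tag{7}$$

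By (6), every minimizing sequence of $(\mathscr P)$ converges to $u_*$. Our main result says that the posterior does too.

**Theorem 6 (Limit shape).** *For every $\delta>0$, with probability tending to one,*
$$\Pi_n\Big(f:\Big\|\frac{f-f_0}{\varepsilon}-u_*\Big\|>\delta\Big)\le\exp(-n\varepsilon^2\delta^2/4).$$

*Proof idea.* On the exponential scale $a$, the noise and the randomness of the design have no effect, and the likelihood ratio acts as $\exp(-a\|U\|^2/2)$. Proposition 3 bounds the normalizing constant from below. Proposition 4, applied to the multiplier, bounds the mass away from $u_*$.

**Corollary 7 (Rate, worst case, coverage).** *Let $\bar f_n$ be the posterior mean.*

1. *In probability, $(\bar f_n-f_0)/\varepsilon\to u_*$ in $L^2(\mu)$, and $\varepsilon^{-2}\int\|f-\bar f_n\|^2\,\Pi_n(df)\to0$.*
2. *The constant $\|u_*\|$ is largest when $Df_0\equiv0$. It is zero if $Df_0\succ0$ almost everywhere. It is positive if $(Df_0)v\equiv0$ for some nonzero $v\in C_c^k((0,1)^d;\mathbb R^q)$.*
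3. *Suppose $u_*\ne0$. Take the smallest $L^2(\mu)$ ball centered at $\bar f_n$ with a fixed posterior probability in $(0,1)$, and multiply its radius by any constant. The probability that this ball contains $f_0$ tends to zero.*

**Remarks:**

- *Flat regions:* The positivity condition holds if a monotone truth is independent of a constrained variable on some open set. It also holds if a convex truth is affine in a fixed direction on some open set.
- *Cost of conditioning:* Without the constraint, the posterior contracts at rate $n^{-\nu/(2\nu+d)}$ (van der Vaart and van Zanten, 2011, whose random-design statement assumes $\nu>d/2$). In the worst case, conditioning on a true constraint replaces $\nu$ by $\nu-k$. For convex regression on an interval with the Matérn-5/2 prior, $n^{-5/12}$ becomes $n^{-1/4}$.

## 5 Monotone Regression

**Proposition 8 (Closed form).** *Let $D=\partial_1$, let $\mu$ be uniform, and suppose $\partial_1f_0\equiv0$. Then $u_*(x)=w(x_1)$, where $w$ is the quantile function of the probability density*
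$$\varrho(z)=\left(\frac{(z_*^2-z^2)_+}{2(p+1)\Psi(1)}\right)^{(\nu-1)/d}$$
*and $z_*>0$ is fixed by $\int_{\mathbb R}\varrho=1$.*

For example, take $d=1$, $\nu=3/2$ and constant $f_0$. A posterior draw is then $f_0+n^{-1/4}w$ up to a smaller error, and $w$ is the quantile function of a semicircle law. The posterior reports an increasing trend that is absent from the truth, and its spread is negligible compared with that trend.

## 6 Conclusions

To first order, conditioning a Matérn-type prior on a derivative constraint adds a convex barrier to the least squares problem. This determines the size and shape of the posterior error for every sufficiently smooth feasible truth.

The barrier is defined as a limit, and we have not computed its value in closed form. The analysis assumes fixed hyperparameters and constraints of a single order. Data-driven hyperparameters and infinitely smooth kernels are not covered.

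## Appendix A. Proofs

### A.1 Auxiliary Lemmas

We use the following facts about a centered Gaussian element $Y$ of a separable Banach space, with Cameron–Martin norm $\|\cdot\|_H$. See Bogachev (1998) for (G1)–(G4).

- **(G1)** For closed convex $K$, the map $z\mapsto P(Y+z\in K)$ is log-concave.
- **(G2)** Adding an independent centered Gaussian element cannot increase the probability of a closed symmetric convex set (Anderson). For stationary fields, this covers increasing the spectral density.
- **(G3)** For Borel $B$ and $\theta\in(0,1)$, we have $P(Y\in B)\le P(Y\in B+z)^{1-\theta}\exp(\|z\|_H^2/(2\theta))$. This is the Cameron–Martin formula combined with Hölder's inequality.
- **(G4)** If $P(Y\in B)\ge e^{-b}$ and $T\ge\sqrt{2b}$, then $P(Y\notin B+\{\|z\|_H\le T\})\le e^{-(T-\sqrt{2b})^2/2}$ (Borell). Also, the norm of $Y$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma^2)}$, where $\sigma^2$ is the largest variance of a unit linear functional.
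- **(G5)** Closed symmetric convex events are positively correlated (Royen, 2014).
- **(G6)** The field $X^{(\alpha)}$ with spectral density $(1+|\omega|^2)^{-\alpha-d/2}$ satisfies $P(\|X^{(\alpha)}\|_\infty\le t)\ge\exp(-Ct^{-d/\alpha})$ for all $t>0$. This is Lemma 3 of van der Vaart and van Zanten (2011), with (G4) covering large $t$.

Let $\|f\|_*=\max(\|f\|_\infty,\sup_\Omega|Df|)$. Each derivative of $X^{(\alpha)}$ of order at most $k$ has spectral density at most that of $X^{(\alpha-k)}$. So (G2), (G5) and (G6) give, for $\alpha>k$,
$$P(\|X^{(\alpha)}\|_*\le t)\ge\exp(-Ct^{-d/(\alpha-k)}). \tag{8}$$

From the definition of $S_\ell$,
$$S_\ell(\omega)\le C\ell^{2s},\qquad 0\le\kappa^2|\omega|^{-2s}-S_\ell(\omega)\le C\ell^{-2}|\omega|^{-2s-2}. \tag{9}$$
For the last bound, insert the factor $(t/\ell)^2\ge1$ in the integral over $t\ge\ell$.

We also need functions $f_h\in H$ with
$$\|f_h-f_0\|_*=o(\varepsilon),\qquad \|f_h\|_H^2=o(a). \tag{10}$$
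We may assume $\beta<s$. Extend $f_0$ to a compactly supported $C^\beta$ function on $\mathbb R^d$; it lies in $H^{\beta'}$ for $\nu<\beta'<\beta$. Let $f_h$ be its smooth Fourier cutoff at frequency $1/h$. The two quantities in (10) are then $O(h^{\beta-k})$ and $O(h^{-2(s-\beta')})$, as required.

**Lemma 9 (Averaging).** *Let $W$ be a continuous, stationary, centered Gaussian matrix field. Let $A$ be a deterministic continuous matrix field on a cube $Q'$ that contains the $r$-neighbourhood of a cube $Q$. Then*
$$P(W+A\succeq0\text{ on }Q')\le P(W+\rho_r*A\succeq0\text{ on }Q).$$

*Proof.* Let $P_0$ be the left side. Consider the continuous fields $B$ on $Q$ with $P(W+B\succeq0\text{ on }Q)\ge P_0$. They form a convex set by (G1). The set is closed under uniform limits, because the events $\{W+B+\delta I\succeq0\}$ decrease to $\{W+B\succeq0\}$ as $\delta\downarrow0$. By stationarity it contains $A(\cdot-z)$ for all $|z|\le r$. Hence it contains their average $\rho_r*A$. ∎

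For the next two lemmas, fix $R$ and write $W=W_R$. Constants may depend on $R$. A *cell* is a closed cube of the grid with mesh $Rh$. For a cell $\Delta$, let $m_\Delta=\sup_\Delta|W|$. The $m_\Delta$ have a common law with Gaussian tails, and this law does not depend on $n$. A sequence of events is *negligible* if $a^{-1}\log P\to-\infty$.

**Lemma 10 (Short-range field).**

*(a) For fixed $\delta,r>0$ and a fixed bounded measurable field $\Lambda$, the following events are negligible:*
$$\{\|Z_{Rh}\|_2>\delta\varepsilon\},\qquad\Big\{\sup_{\Omega_r}|\rho_r*W|>\delta\Big\},\qquad\Big\{\Big|\int\langle\Lambda,W\rangle\Big|>\delta\Big\}.$$

*(b) For a finite set $\mathcal G$ of cells and a measurable function $F\ge0$,*
$$E\exp\sum_{\Delta\in\mathcal G}F(m_\Delta)\le\big(Ee^{2^dF(m_\Delta)}\big)^{|\mathcal G|}.$$

*Proof.* (a) Let $\ell=Rh$. We have $E\|Z_\ell\|_2\le C\ell^\nu=o(\varepsilon)$. By (9), unit functionals on $L^2(\Omega)$ have variance at most $C\ell^{2s}$. Since $\varepsilon^2/\ell^{2s}=R^{-2s}h^{-2k}a$, (G4) shows that the first event is negligible. The second follows from $|\rho_r*W|\le C_r\|Z_\ell\|_2/\varepsilon$ on $\Omega_r$.

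For the third, extend $\Lambda$ by zero. The Gaussian variable $\int\langle\Lambda,W\rangle$ has variance at most
$$Ca^{-1}\int_{\mathbb R^d}|\hat\Lambda(\omega)|^2\,|\ell\omega|^{2k}S_1(\ell\omega)\,d\omega .$$
The function $|\omega|^{2k}S_1(\omega)$ is bounded, and it tends to zero at the origin because $k\ge1$. By dominated convergence the variance is $o(1/a)$.

(b) Split the cells into $2^d$ classes by the parities of their coordinates. Within a class the $m_\Delta$ are independent. Apply Hölder's inequality across the classes. ∎

For a function $v\ge0$ on a cube $Q\subseteq[-1,2]^d$, write $[v]=a^{-1}\sum_\Delta\sup_{\Delta\cap Q}v$, summing over the cells that meet $Q$.

**Lemma 11 (Few majorants).** *Let $\delta\in(0,1)$. For large $n$ there is a deterministic family $\mathcal B$ of at most $\exp(C\sqrt\delta\,a)$ continuous functions $b\ge0$ on $Q$, each with $\int_Qb\le C\delta$, such that every $v$ with $[v]\le\delta^2$ lies below some $b\in\mathcal B$. Here $C$ depends only on $R$ and $d$.*

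*Proof.* Let $\chi_\Delta\ge\mathbf 1_\Delta$ be continuous with integral at most $2R^d/a$. Take all functions $b=\delta+\delta\sum_\Delta j_\Delta\chi_\Delta$, where the $j_\Delta$ are nonnegative integers with sum at most $\delta a$. There are at most $Ca$ cells, so there are at most $(e(C+1)/\delta)^{\delta a}$ such functions. Given $v$, choose $j_\Delta=\lfloor\sup_{\Delta\cap Q}v/\delta\rfloor$. ∎

**Lemma 12 (Splitting the prior).** *Fix $R,\delta>0$ and $\eta\in(0,1)$. For large $n$, $X$ has the law of $\sqrt{1-\eta}\,Z_{Rh}+G$, where $G$ is an independent centered Gaussian field and*
$$-a^{-1}\log P(\|G\|_*\le\delta\varepsilon)\le C(\sqrt\eta/\delta)^p+C(R\delta)^{-d/(\gamma+1)}.$$
*Here $C$ does not depend on $R,\delta,\eta$.*

*Proof.* Let $\ell=Rh$. We claim that, for large $n$,
$$0\le S-(1-\eta)S_\ell\le C\eta(1+|\omega|^2)^{-s}+C\ell^{-2}(1+|\omega|^2)^{-s-1}.$$
By (2), there is $\omega_0\ge1$ such that $S(\omega)/(\kappa^2|\omega|^{-2s})\in[1-\eta,1+\eta]$ for $|\omega|\ge\omega_0$. In that range the claim follows from (9). For $|\omega|\le\omega_0$ it holds because $S_\ell\to0$ uniformly and $\ell^{-2}\to\infty$.

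Let $G$ have spectral density $S-(1-\eta)S_\ell$. By (G2),
$$P(\|G\|_*\le\delta\varepsilon)\ge P\big(\|X^{(\nu)}\|_*\le c\delta\varepsilon/\sqrt\eta\big)\,P\big(\|X^{(\nu+1)}\|_*\le c\delta\varepsilon\ell\big).$$
Now apply (8), using $\varepsilon\ell=Rh^{\gamma+1}$. ∎

**Lemma 13 (Matrix truncation).** *For $M>0$, let $\tau_M(z)=Mz'/(M+z')$ with $z'=\max(z,-M/2)$, acting on matrices through their eigenvalues. Then $|\tau_M(N)|\le M$. If $W+N\succeq0$, then*
$$-W-\frac{6|W|^2}{M}I\ \preceq\ \tau_M(N)\ \preceq\ N+\frac{|W|^2}{2M}I .$$

*Proof.* The scalar function $\tau_M$ takes values in $[-M,M]$. Every eigenvalue $z$ of $N$ is at least $-|W|$. Hence
$$\tau_M(z)\le z'\le z+(|W|-M/2)_+\le z+|W|^2/(2M),$$
which gives the upper bound.

If $|W|>M/2$, then $W+\tau_M(N)\succeq-3|W|I$, which gives the lower bound. If $|W|\le M/2$, then $N\succeq-W\succeq-(M/2)I$. On $[-M/2,\infty)$ we have $\tau_M(z)=M-M^2/(M+z)$. This function is operator monotone and is at least $z-2z^2/M$. So $\tau_M(N)\succeq\tau_M(-W)\succeq-W-(2|W|^2/M)I$. ∎

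Write $g=f-f_0$ and $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$. The likelihood ratio is
$$\mathcal L(f)=\exp\Big(\sum_i\xi_ig(x_i)-\frac n2\|g\|_n^2\Big).$$

**Lemma 14 (Likelihood).** *Fix $\theta,K>0$. With probability tending to one, there is a data-dependent set $\mathcal N$ such that $\Pi(\mathcal N)\le e^{-Ka}$, $\int_{\mathcal N}\mathcal L\,d\Pi\le e^{-Ka}$, and*
$$\Big|\log\mathcal L(f)+\frac n2\|g\|^2\Big|\le\theta\,(n\|g\|^2+a)\quad\text{for all }f\notin\mathcal N. \tag{11}$$

*Proof.* Let $d_n=n^{d/(2\nu+d)}$, so that $d_n=o(a)$. Fix $\delta\in(0,1)$.

*Noise.* We first show that, for fixed $t\in\mathbb R$ and $\sigma>0$,
$$\log\int\exp\Big(t\sum_i\xi_ig(x_i)-\sigma n\|g\|_n^2\Big)\,d\Pi\le O_P(d_n). \tag{12}$$
Condition on the design. Let $\Gamma$ be the $n\times n$ covariance matrix of $(X(x_i))_i$. Put $J=(I+2\sigma\Gamma)^{-1}$ and $\mathbf f=(f_0(x_i))_i$. Gaussian integration shows that the left side of (12) equals
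$$\tfrac12\log\det J+\frac{t^2}{4\sigma}\xi^\top(I-J)\xi-t\,\xi^\top J\mathbf f-\sigma\,\mathbf f^\top J\mathbf f .$$
Since $J^2\preceq J\preceq I$, this is at most $\frac{t^2}{4\sigma}(\xi^\top(I-J)\xi+\zeta^2)$. Here $\zeta$ is the standard normal component of $\xi$ along $J\mathbf f$. Moreover,
$$E\,\xi^\top(I-J)\xi=\operatorname{tr}(I-J)\le-\log\det J=-2\log Ee^{-\sigma n\|X\|_n^2}\le Cd_n .$$
The last step restricts the expectation to $\|X\|_\infty\le n^{-\nu/(2\nu+d)}$ and uses (G2) and (G6). Markov's inequality gives (12).

Let $\mathcal N_1=\{f:|\sum_i\xi_ig(x_i)|>\delta(n\|g\|_n^2+a)\}$. Apply (12) with $\pm t$ and $\sigma=t\delta$. This gives $\Pi(\mathcal N_1)\le\exp(-t\delta a+o_P(a))$ for every fixed $t>0$.

*Design.* We use the following inequality (Oliveira, 2010, Lemma 1). Let $Y_i$ be i.i.d. vectors of squared norm at most $b$, whose second-moment operator has norm at most one. For $t\le1$, the empirical second-moment operator deviates from its mean by more than $t$ with probability at most $4n^2e^{-cnt^2/b}$. The bound is dimension free, so it holds in separable Hilbert spaces.

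Give $H$ the norm $\|v\|_\circ^2=\|v\|^2+\|v\|_H^2/n$. The interpolation inequality $\|v\|_\infty\le C\|v\|_2^{1-d/(2s)}\|v\|_H^{d/(2s)}$ shows that evaluation functionals have squared norm at most $Cd_n$. Since $d_n\log n=o(n)$,
$$\sup_{\|v\|_\circ\le1}\big|\|v\|_n^2-\|v\|^2\big|\to0\quad\text{in probability}. \tag{13}$$

Let $\mathcal N_2$ be the complement of $\{\|\cdot\|_\infty\le\delta\varepsilon\}+\{\|\cdot\|_H\le T\sqrt a\}$. By (G2) and (G6), $-\log P(\|X\|_\infty\le\delta\varepsilon)=o(a)$. So (G4) gives $\Pi(\mathcal N_2)\le e^{-T^2a/4}$ for large $n$.

If $f\notin\mathcal N_2$, then by (10) we can write $g=v+w$ with $\|w\|_\infty\le2\delta\varepsilon$ and $\|v\|_H^2/n\le4T^2\varepsilon^2$. By (13), with probability tending to one, all such $g$ satisfy
$$\big|\|g\|_n-\|g\|\big|\le5\delta(\|g\|+\varepsilon).$$

*Conclusion.* Let $\mathcal N=\mathcal N_1\cup\mathcal N_2$. If $\delta$ is small enough, (11) holds outside $\mathcal N$. If $t$ and $T$ are then large enough, $\Pi(\mathcal N)\le e^{-3Ka}$ with probability tending to one. Finally, (12) gives $\int\mathcal L^2d\Pi\le e^{o_P(a)}$, and the Cauchy–Schwarz inequality bounds $\int_{\mathcal N}\mathcal L\,d\Pi$. ∎

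### A.2 Proofs of the Main Results

#### A.2.1 Proof of Lemma 1

*Constant buffers.* Each $\psi_L$ is non-increasing, and it is convex by (G1). By (9), $S_1\le C(1+|\omega|^2)^{-s}$. Require $|DZ_1|\le\lambda(A)$ on each of $(L+1)^d$ unit cubes covering $[0,L]^d$. Then (G2), (G5) and (8) give
$$\psi_L(A)\le C\lambda(A)^{-p}. \tag{14}$$

The cube $[0,L']^d$ contains $\lfloor(L'+1)/(L+1)\rfloor^d$ translates of $[0,L]^d$ at mutual distance at least one. The restrictions of $DZ_1$ to these translates are independent. So $\liminf_{L'}\psi_{L'}\ge\psi_L$ for every $L$, and $\lim_L\psi_L=\sup_L\psi_L$. The functions $\psi_L$ and $\psi$ are finite and convex on an open set, hence continuous.

*Upper bound.* Fix $L\ge1$. Call the translates of $[0,LRh]^d$ by $(L+1)Rh\,\mathbb Z^d$ *blocks*. A block contained in $Q$, with center $x$, satisfies the constraint with probability
$$\exp\big(-(L+1)^d\psi_L(R^{-\gamma}A(x))+o(1)\big).$$
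The error is uniform over blocks, by monotonicity and uniform continuity. There are $o(a)$ blocks meeting the boundary of $Q$, and each contributes $O(1)$ to the exponent. Independence and Riemann summation give
$$\lim a^{-1}\log P(W_R+A\succeq0\text{ on }Q\cap\text{blocks})=-R^{-d}\int_Q\psi_L(R^{-\gamma}A). \tag{15}$$
Letting $L\to\infty$ proves the upper bound in (3). The same argument gives (15) for cubes not contained in $\Omega$.

*Lower bound.* Extend $A$ to $\mathbb R^d$ by nearest-point projection onto $Q$. Choose $\eta>0$ with $A'=A-2\eta I\succ0$. Choose $r<1$ so small that $\rho_r*A\preceq A+\eta I$ on $Q$. Put $Q'=Q+[-r,r]^d$ and $\mathcal I=\int_{Q'}\Psi_R(A')$, and fix $\delta\in(0,1)$.

Let $E_L$ be the event that $W_R+A'\succeq0$ on $Q'\cap$ blocks. By (15) and $\psi_L\le\psi$, we have $P(E_L)\ge e^{-(\mathcal I+o(1))a}$ for every fixed $L$.

Let $\mathcal G$ be the set of cells that meet $Q'$ and are not contained in a block. For large $n$, $|\mathcal G|\le Ca/L$. Apply Lemma 10(b) with $F(z)=(\mathcal I+2)z/\delta^2$. If $L$ is large enough, Markov's inequality gives
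$$P\Big(\sum_{\Delta\in\mathcal G}m_\Delta>\delta^2a\Big)\le e^{-(\mathcal I+1)a}.$$

Let $v=\max(0,-\lambda(W_R+A'))$ on $Q'$. On $E_L$ it vanishes on the blocks, and it is at most $m_\Delta$ on each cell $\Delta$. Therefore $P([v]\le\delta^2)\ge e^{-(\mathcal I+o(1))a}$. By Lemma 11 and the pigeonhole principle, some deterministic $b\in\mathcal B$ satisfies
$$P(W_R+A'+bI\succeq0\text{ on }Q')\ge e^{-(\mathcal I+C\sqrt\delta+o(1))a}.$$

For small $\delta$ we have $\rho_r*b\le C\delta\sup\rho_r\le\eta$ on $Q$. Hence $\rho_r*(A'+bI)\preceq A$ on $Q$. By Lemma 9, the last lower bound also holds for $P(W_R+A\succeq0\text{ on }Q)$. Let $\delta$, then $r$, then $\eta$ tend to zero. ∎

#### A.2.2 Proof of Theorem 2

Let $R<R'$, and let $A\succ0$ be constant. Write $Z_{R'h}=Z_{Rh}+V$, where $V$ is independent of $Z_{Rh}$ and has spectral density $S_{R'h}-S_{Rh}$. Thus $W_{R'}=W_R+\varepsilon^{-1}DV$.

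*Monotonicity.* By Lemma 10(a), outside a negligible event we have $|\rho_r*\varepsilon^{-1}DV|\le\delta$ on $\Omega_r$. Condition on such a $V$ and apply Lemma 9:
$$P(W_{R'}+A\succeq0\text{ on }\Omega\mid V)\le P(W_R+A+\delta I\succeq0\text{ on }\Omega_r).$$
Lemma 1 now gives $\Psi_{R'}(A)\ge(1-2r)^d\Psi_R(A+\delta I)$. Letting $r,\delta\to0$ shows that $\Psi_{R'}\ge\Psi_R$.

*Proof of (4).* By (14), $\Psi_R(A)\le C\lambda(A)^{-p}$ uniformly in $R$. So the limit $\Psi$ exists and is convex and non-increasing. Homogeneity follows from $\Psi_R(tA)=t^{-p}\Psi_{Rt^{-1/\gamma}}(A)$.

For a unit vector $v$, the scalar operator $v^\top Dv$ is nonzero, since it maps $u_0$ to $1$. As $S_1>0$, the variance of $v^\top DZ_1(0)v$ is positive. By compactness it is bounded below over all unit $v$. Consequently $\psi(B)\ge\psi_0(B)\ge c$ whenever $\lambda(B)=1$. Taking $R=\lambda(A)^{1/\gamma}$ gives $\Psi(A)\ge\Psi_R(A)\ge c\lambda(A)^{-p}$.

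*Proof of (5).* By independence, with all constraints imposed on $\Omega$,
$$P(W_{R'}+A+\delta I\succeq0)\ge P(W_R+A\succeq0)\,P(\|V\|_*\le\delta\varepsilon).$$
Once $R'h\le1$, (9) bounds the spectral density of $V$ by $C(Rh)^{-2}(1+|\omega|^2)^{-s-1}$. By (G2) and (8), the last factor is at least $\exp(-C(R\delta)^{-d/(\gamma+1)}a)$. Apply Lemma 1 and let $R'\to\infty$. ∎

#### A.2.3 Proof of Proposition 3

Let $A=Du+tDf_0$, and take $\delta>0$ with $A-2\delta I\succ0$. Define
$$\mathcal S=\{f:Df+\varepsilon(A-\delta I)\succeq0\text{ on }\Omega,\ \|f\|_2\le2\delta\varepsilon\}.$$
In the splitting of Lemma 12, $X\in\mathcal S$ whenever
$$W_R+A-2\delta I\succeq0\text{ on }\Omega,\qquad\|Z_{Rh}\|_2\le\delta\varepsilon,\qquad\|G\|_*\le\delta\varepsilon .$$
Indeed, the first inequality persists when $W_R$ is multiplied by $\sqrt{1-\eta}$. Apply Lemmas 1, 10(a) and 12, and then let $R\to\infty$ and $\eta\to0$. This gives
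$$\liminf a^{-1}\log P(X\in\mathcal S)\ge-\int\Psi(A-2\delta I).$$

Let $z=f_h+\varepsilon u$. By (10), $\|z\|_H^2=o(a)$. Applying (G3) and letting its parameter tend to zero gives the same bound for $P(X\in\mathcal S+z)$.

On this event, for large $n$,
$$DX\succeq(1-\varepsilon t)Df_0+D(f_h-f_0)+\delta\varepsilon I\succeq0$$
and $\|U-u\|_2\le3\delta$. Let $\delta\to0$. ∎

#### A.2.4 Proof of Proposition 4

*Setup.* Let $E$ be the event in the statement. Fix $R$ and $\eta$, and put $m'=m/\sqrt{1-\eta}$. By Lemma 12, we may write $DX/(\sqrt{1-\eta}\,\varepsilon)=W+N$, where $W=W_R$ and $N$ is continuous and independent of $W$. On $E$,
$$W+N\succeq0\quad\text{and}\quad\int\langle\Lambda,W+N\rangle\le m'.$$
Below, $C$ may depend on $R$ and $\Lambda$, but not on $\delta$ or $r$.

Apply Lemma 10(b) with $F$ a small multiple of $z^2$. It yields a constant $K$ such that
$$P\big([\,|W|^2]>K\big)\le\exp\Big(-\Big(|m'|+\int\Phi(\Lambda)\Big)a\Big). \tag{16}$$
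Fix $\delta\in(0,1)$ and put $M=6K/\delta^2$. Let $\Lambda_r=\rho_r*(\Lambda\mathbf 1_{\Omega_r})$, and take $r$ so small that $qM\int|\Lambda_r-\Lambda|\le\delta$. Let $E'$ be the part of $E$ on which
$$[\,|W|^2]\le K,\qquad\Big|\int\langle\Lambda,W\rangle\Big|\le\delta,\qquad\sup_{\Omega_r}|\rho_r*W|\le\delta .$$

*Reduction to a compact family of buffers.* Let $\mathcal B$ be the family of Lemma 11 on $\Omega$. For $b\in\mathcal B$, define
$$N_b=\tau_M(N)+bI\ \text{ on }\Omega,\qquad A_b=\rho_r*N_b+2\delta I\ \text{ on }\Omega_r .$$
These fields are functions of $N$ alone. Since $\int|N_b|\le M+C$, the fields $A_b$ are bounded and Lipschitz with a constant $C'$ that is deterministic and independent of $n$.

On $E'$ we have $[\,6|W|^2/M]\le\delta^2$. So $6|W|^2/M\le b$ for some $b\in\mathcal B$. For this $b$, Lemma 13 gives
$$W+N_b\succeq0\quad\text{and}\quad\tau_M(N)\preceq N+bI .$$
The first inequality implies $A_b\succeq-\rho_r*W+2\delta I\succeq\delta I$. The second, together with $|\tau_M(N)|\le M$ and $\int b\le C\delta$, implies
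$$\int_{\Omega_r}\langle\Lambda,A_b\rangle\le\int\langle\Lambda_r,\tau_M(N)\rangle+C\delta\le\int\langle\Lambda,N\rangle+C\delta\le m'+C\delta .$$

Let $\mathcal A$ be the set of fields $A\succeq\delta I$ on $\Omega_r$ that are bounded and Lipschitz with constant $C'$ and satisfy $\int_{\Omega_r}\langle\Lambda,A\rangle\le m'+C\delta$. It is compact in the uniform norm and does not depend on $n$. Conditioning on $N$ and using Lemma 9,
$$P(E')\le\sum_{b\in\mathcal B}P(W+N_b\succeq0\text{ on }\Omega,\ A_b\in\mathcal A)\le|\mathcal B|\sup_{A\in\mathcal A}P(W+A\succeq0\text{ on }\Omega_r).$$

*Taking limits.* The upper bound in (3) is uniform over $\mathcal A$. To see this, take a finite $\zeta$-net $(A_j)$, apply (3) to each $A_j+\zeta I$, and let $\zeta\to0$.

Define $\Phi_R\le\Phi$ in the same way as $\Phi$, with $\Psi_R$ in place of $\Psi$. Then $\Psi_R(A)\ge\Phi_R(\Lambda)-\langle\Lambda,A\rangle$, so
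$$\limsup a^{-1}\log P(E')\le m'+C\sqrt\delta-\int_{\Omega_r}\Phi_R(\Lambda).$$
By (16) and Lemma 10(a), the same bound holds for $E$. Let $r$, then $\delta$, then $\eta$ tend to zero. The bound becomes $m-\int\Phi_R(\Lambda)$.

Finally, (5) with $\delta=R^{-1/2}$ gives
$$\Phi(\Lambda)\le\Phi_R(\Lambda)+R^{-1/2}\operatorname{tr}\Lambda+CR^{-d/(2\gamma+2)},$$
where $C$ is now independent of $R$. Let $R\to\infty$. ∎

#### A.2.5 Proof of Lemma 5

*The multiplier.* For a continuous matrix field $B$, let $\mathcal V(B)$ be the infimum of $\frac12\|u\|^2+\int\Psi(Du+tDf_0+B)$. The infimum is over smooth $u$ and $t\ge0$ for which the argument of $\Psi$ is positive definite on $\Omega$.

The function $\mathcal V$ is convex, nonnegative and non-increasing. Taking $u$ to be a multiple of $u_0$ shows that it is bounded on bounded sets. It is therefore continuous and has a subgradient $-\Lambda$ at $0$. By the Riesz theorem $\Lambda$ is a finite measure, and by monotonicity it is positive semidefinite.

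Insert $B=A-Du-tDf_0$ in $\mathcal V(B)\ge\mathcal E_*-\Lambda[B]$. For all smooth $u$, all $t\ge0$ and all continuous $A\succ0$, we get
$$\int\Psi(A)+\Lambda[A]\ge\mathcal E_*+\Lambda[Du]-\tfrac12\|u\|^2+t\Lambda[Df_0].$$
Since $\Lambda[Df_0]\ge0$, letting $t\to\infty$ shows that $\Lambda[Df_0]=0$.

The inequality also shows that $u\mapsto\Lambda[Du]$ is bounded in the $L^2(\mu)$ norm. So it equals $\langle u_*,u\rangle_\mu$ for some $u_*$, and this identity extends to $C^k(\Omega)$ by density. Maximizing over $u$ gives
$$\int\Psi(A)+\Lambda[A]\ge\mathcal E_*+\tfrac12\|u_*\|^2. \tag{17}$$
Taking $A=Du+tDf_0$ yields (6). In turn, (6) identifies $u_*$ as the limit of every minimizing sequence, so it is unique.

*The last part of (7).* For $\delta\in(0,1)$, let $\mathcal K_\delta=\{A:\delta I\preceq A\preceq\delta^{-1}I\}$. Inequality (17) extends to Borel fields with values in $\mathcal K_\delta$. Indeed, approximate such a field by continuous ones in $L^1(dx+\operatorname{tr}\Lambda)$, and project their values onto $\mathcal K_\delta$.

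Take $A=\delta I$ on a Lebesgue-null set carrying the singular part of $\Lambda$. Elsewhere, take a measurable $\delta$-minimizer of $\langle\Lambda^{\rm ac}(x),A\rangle+\Psi(A)$ over $\mathcal K_\delta$. Now let $\delta\to0$. Dominated convergence applies, with bound $\operatorname{tr}\Lambda^{\rm ac}+\Psi(I)+1$, and gives the claim.

*The norm identity.* Replace a minimizing sequence $(u,t)$ by $(bu,bt)$, where $b>0$. By (4),
$$\tfrac12b^2\|u_*\|^2+b^{-p}\big(\mathcal E_*-\tfrac12\|u_*\|^2\big)\ge\mathcal E_*,$$
with equality at $b=1$. Differentiating at $b=1$ gives $\|u_*\|^2=2p\,\mathcal E_*/(p+2)$. ∎

#### A.2.6 Proof of Theorem 6

Let $\Lambda$ be the multiplier of Lemma 5, and put $\Lambda_j=\Lambda^{\rm ac}\mathbf 1\{|\Lambda^{\rm ac}|\le j\}$. If $X\in\mathcal C$, then (7) gives
$$\varepsilon\langle u_*,U\rangle_\mu=\Lambda[DX]\ge\int\langle\Lambda_j,DX\rangle .$$
Apply Proposition 4 to $\Lambda_j$. Since $\Phi\ge0$ and $\Phi(0)=0$, we may let $j\to\infty$ by monotone convergence. Using (7) again, for every $m$,
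$$\limsup a^{-1}\log P\big(X\in\mathcal C,\ \langle u_*,U\rangle_\mu\le m\big)\le m-\mathcal E_*-\tfrac12\|u_*\|^2. \tag{18}$$

Fix $\theta\in(0,1/4)$, and work on the event of Lemma 14 with $K=\mathcal E_*+\delta^2+2$. Outside $\mathcal N$, (11) reads
$$\big|\log\mathcal L+a\|U\|^2/2\big|\le\theta a(\|U\|^2+1).$$
Below, $C$ depends only on $\mathcal E_*$ and $\delta$.

*Denominator.* Choose an admissible $(u,t)$ with $\mathcal E(u,t)\le\mathcal E_*+\theta$. Consider the set $\{X\in\mathcal C,\ \|U-u\|\le\theta\}\setminus\mathcal N$. By Proposition 3 and the choice of $K$, its prior mass is at least $\exp(-a\int\Psi(Du+tDf_0)-\theta a)$ for large $n$. On this set, $\log\mathcal L\ge-a\|u\|^2/2-C\theta a$. Hence
$$\int_{\mathcal C}\mathcal L\,d\Pi\ge e^{-(\mathcal E_*+C\theta)a}.$$

*Numerator.* We bound the integral of $\mathcal L$ over $\mathcal C\cap\{\|U-u_*\|>\delta\}$. The set $\mathcal N$ contributes at most $e^{-Ka}$. Let $T=4(\mathcal E_*+\delta^2)+1$. Outside $\mathcal N$, the set $\{\|U\|^2>T\}$ contributes at most $e^{-(\mathcal E_*+\delta^2)a}$.

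Cover the rest by finitely many shells $z\le\|U\|^2\le z+\theta$, with $0\le z\le T$. On such a shell, $\log\mathcal L\le-az/2+C\theta a$. Also, $\|U-u_*\|>\delta$ implies
$$\langle u_*,U\rangle_\mu\le\tfrac12\big(z+\theta+\|u_*\|^2-\delta^2\big).$$
By (18), each shell contributes at most $\exp(-(\mathcal E_*+\delta^2/2-C\theta)a)$ for large $n$.

The ratio of numerator to denominator is therefore at most $\exp(-(\delta^2/2-C\theta)a)$ for large $n$. Choose $\theta$ with $C\theta\le\delta^2/4$. ∎

#### A.2.7 Proof of Corollary 7

1. The posterior is a Gaussian measure conditioned on a convex set, so it is log-concave. Borell's lemma (Borell, 1974) implies that a log-concave $Y$ with $P(\|Y\|\le\delta)\ge2/3$ satisfies $E\|Y\|^2\le C\delta^2$, with $C$ universal. Apply this to $Y=(f-f_0)/\varepsilon-u_*$. By Theorem 6, its posterior second moment tends to zero in probability. Both claims follow.

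2. Taking $t=0$ in $(\mathscr P)$ shows that $\mathcal E_*$ is largest when $Df_0\equiv0$. By Lemma 5, the same is true of $\|u_*\|$.

   Suppose $Df_0\succ0$ almost everywhere. By (4) and dominated convergence, $\mathcal E(\delta u_0,t)\to\delta^2\|u_0\|^2/2$ as $t\to\infty$. Letting $\delta\to0$ gives $\mathcal E_*=0$.

   Suppose instead that $(Df_0)v\equiv0$. Let $A=Du+tDf_0$ for an admissible pair. Integration by parts gives
   $$\int\lambda(A)|v|^2\le\int v^\top(Du)v\le C\|u\|.$$
   Apply Jensen's inequality for the probability measure proportional to $|v|^2dx$. Together with (4), it yields $\int\Psi(A)\ge c\|u\|^{-p}$. So $\mathcal E_*\ge\inf_{z>0}(z^2/2+cz^{-p})>0$.

3. By part 1 and Markov's inequality, the radius is $o_P(\varepsilon)$. On the other hand, $\|\bar f_n-f_0\|/\varepsilon\to\|u_*\|>0$ in probability. ∎

#### A.2.8 Proof of Proposition 8

Here $\Psi(A)=c_0A^{-p}$ with $c_0=\Psi(1)$, and $\mathcal E$ does not depend on $t$. The function $w$ is bounded and smooth on $(0,1)$, with $w'=1/\varrho(w)$.

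Put $\Lambda=c_0p\,\varrho(w)^{p+1}=-\Psi'(w')$. It vanishes at $0$ and $1$, and
$$\Lambda'=c_0(p+1)(\varrho^p)'(w)=-w .$$
For admissible $u$, convexity and integration by parts give
$$\int\Psi(\partial_1u)\ge\int\Psi(w')-\int\Lambda\,(\partial_1u-w')=\int\Psi(w')-\int w\,(u-w).$$
Hence $\mathcal E(u,t)\ge\mathcal E_0+\frac12\|u-w\|^2$, where $\mathcal E_0=\frac12\|w\|^2+\int\Psi(w')$.

For $b\in(0,1)$, the function $x\mapsto w(\frac12+b(x_1-\frac12))$ is admissible. Its energy tends to $\mathcal E_0$ as $b\uparrow1$, by bounded convergence. So $\mathcal E_*=\mathcal E_0$, and (6) identifies $u_*$ with $w$. ∎
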